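# PRIORS WHOSE POSTERIOR DISTRIBUTIONS ARE NEUTRAL TO THE RIGHT

Claude

*Autonomous unpublished manuscript*

Doksum proved that a prior neutral to the right has posteriors neutral to the right. We find all priors on the probabilities of the real line for which this conclusion holds almost surely at a given sample size. They are the mixtures, with component identified by the sample, of priors neutral to the right and of members of one explicit exceptional family. We also compare the total variation distance of the prior from the neutral class with the expected distance of the posterior. The second is always at most twice the first. Under a minorization condition on the law of the observations, the first is at most a constant times the square root of the second, and this exponent is best possible. Both bounds extend to right censoring at fixed times.

*Key words and phrases.* Random probabilities, neutral to the right, posterior distributions, structural conjugacy, stability, censoring.

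## 1. Introduction and summary

A random distribution function $F$ is neutral to the right if, roughly speaking, $-\log(1-F)$ has independent increments. Let $\mathscr N$ be the class of priors with this property. The main theorem of Doksum (1974, Theorem 4.2) states that if the prior is in $\mathscr N$, then so is the posterior given a sample. It is a basic example of structural conjugacy; see Lijoi, Prünster and Zhang (2026). The theorem has been extended

(a) to censored and counting process data, by Ferguson and Phadia (1979), Hjort (1990) and Kim (1999),

(b) to more general sample spaces, by Balan (2004) and James (2006), and

(c) to Markov priors, whose posteriors are again Markov, by Balan (2004).

Each of these results assumes that the prior has exactly the structure that is to be found in the posterior. Here we start from an arbitrary prior $\Pi$ on the probabilities of the real line and a fixed sample size $n\ge1$. Let $\Delta_0$ be the total variation distance from $\Pi$ to $\mathscr N$, and let $\Delta_n$ be the expected distance from the posterior to $\mathscr N$. We prove the following.

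(a′) The posterior is a.s. in $\mathscr N$ if and only if $\Pi$ is a mixture whose component is determined by the sample and is either in $\mathscr N$ or *exceptional* (Theorem 3.1). An exceptional prior is obtained from a special kind of member of $\mathscr N$ by changing the weights of certain point masses. No regularity is assumed. Exceptional components are needed in general (Example 3.1), but not if $\Pi$ gives probability zero to two-point distributions (Corollary 3.1).

(b′) For priors on discrete distributions, the property in (a′) does not depend on $n$ (Corollary 3.2). For general priors it does (Example 3.2).

(c′) Suppose that the law $m_k$ of the first $k$ observations satisfies $m_{2n+1}\ge c\,m_n\otimes m_n\otimes m_1$ for some $c>0$. Then

$$\tfrac12\Delta_n\le\Delta_0\le C_n\,c^{-1}\Delta_n^{1/2},$$

where $C_n$ depends only on $n$, and the exponent $\frac12$ cannot be increased (Theorem 4.1). The same bounds hold under right censoring at fixed times (Corollary 4.1).

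The sufficiency in (a′) and the first inequality in (c′) follow quickly from Doksum's theorem. The main work is in the necessity and in the second inequality.

The closest earlier results in the converse direction that we know are the characterizations of $\mathscr N$ by Walker and Muliere (1999) and by Dey, Erickson and Ramamoorthi (2003). They restrict the way in which the predictive or posterior distribution depends on the data, and thus relate the posteriors of different samples. In (a′) no such relation is assumed. Our proof links different samples through the two-component Gibbs sampler. The connection between its ergodicity and the intersection of $\sigma$-fields is due to Berti, Pratelli and Rigo (2008).

## 2. Neutral priors and irreducible priors

A *prior* is a Borel probability on the Polish space of probabilities on $\mathbb R$. Under a prior $\Pi$, the random probability $P$ has law $\Pi$ and, given $P$, the observations $X_1,X_2,\dots$ are independent with law $P$. We use $\Pi$ for the joint law as well. Put

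$$X=(X_1,\dots,X_n),\qquad X'=(X_{n+1},\dots,X_{2n}).$$

The law of $(X_1,\dots,X_k)$ is $m_k$, and $m=m_n$. The law of $X$ under another prior $Q$ is $m^Q$. The posterior given $X=x$ is $\Pi_x$.

For real $t$ let

$$S_t=P(t,\infty),\qquad A_t=\{S_t>0\},\qquad M_t=\{0<S_t<1\}.$$

Let $U_t$ be the restriction of $P$ to $(-\infty,t]$. On $A_t$, let $W_t=P(\,\cdot\mid(t,\infty))$, and let $K_t$ be the conditional law of $W_t$ given $U_t$, regarded as a function of $P$. If $\Pi(A_t)>0$, the law of $W_t$ given $A_t$ is a prior, denoted by $\Pi^t$. Note that $(\Pi^s)^t=\Pi^t$ for $s<t$.

**Definition 2.1** (Doksum). $\Pi\in\mathscr N$ if for all $t_1<\dots<t_k$ there are independent $[0,1]$-valued variables $B_1,\dots,B_k$ such that $(S_{t_1},\dots,S_{t_k})$ has the law of $(B_1,B_1B_2,\dots,B_1\cdots B_k)$.

We say that $\Pi$ *splits at* $t$ if $\Pi(A_t)=0$, or if $U_t$ and $W_t$ are independent given $A_t$.

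**Lemma 2.1.** (a) *A prior is in $\mathscr N$ if and only if it splits at every $t$, and if and only if it splits at every rational $t$.*

(b) *If $Q\in\mathscr N$ and $Q(A_t)>0$, then $Q^t$ and $Q(\cdot\mid A_t)$ are in $\mathscr N$. Under the latter, $Y_s=-\log S_s$, $s\le t$, has independent increments.*

**Proof.** In Definition 2.1 take $t=t_j$. The event $A_t$ corresponds to $\{B_1>0,\dots,B_j>0\}$, and conditioning on it leaves the $B_i$ independent. This gives (b) and the splitting at $t$.

Conversely, suppose that $\Pi$ splits at $t_1,\dots,t_{k-1}$. Give $B_1$ the law of $S_{t_1}$, and give $B_i$ the law of $S_{t_i}/S_{t_{i-1}}$ given $A_{t_{i-1}}$, or any law if this event is null. Induction yields the required representation. To pass from rational to real $t_i$, approximate from the right and take a subsequence along which the laws of the $B_i$ converge. ∎

It follows that $\mathscr N$ is a Borel set and is closed in total variation. It also follows that $\mathscr N$ contains every prior carried by the probabilities on two given points.

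The next lemma is the known conjugacy theorem, in a form that allows truncation and censoring. Put $W_{-\infty}=P$.

**Lemma 2.2.** *Let $Q\in\mathscr N$ and $l_i\in[-\infty,\infty)$, with $Q(A_{l_i})=1$ for finite $l_i$. Given $P$, let $Z_1,\dots,Z_k$ be independent with laws $W_{l_i}$. If $\min(Z_i,\tau_i)$ and $1\{Z_i\le\tau_i\}$ are recorded, where $\tau_i\in(-\infty,\infty]$ are fixed, then the posterior is a.s. in $\mathscr N$.*

**Proof.** Fix a rational $t$ and condition on $A_t$. Let $Z_i'=Z_i$ if $Z_i\le t$, and $Z_i'=*$ otherwise. The law of $Z'$ given $P$ depends only on $U_t$. When $Z_i'=*$ we may take $Z_i=Z_i''$, where the $Z_i''$ are separate draws from $W_{\max(l_i,t)}$. Then $(U_t,Z')$ is independent of $(W_t,Z'')$.

The record is equivalent to a function of $Z'$ together with the censored values of some of the $Z_i''$, whose indices are determined by that function. Conditioning on the record therefore keeps $U_t$ and $W_t$ independent. ∎

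**Lemma 2.3.** *Let $Q\in\mathscr N$ and $Q(M_t)>0$.*

(a) *If $B$ is Borel and $Q(X\in B,\,M_t)=0$, then $Q(X\in B,\,A_t)=0$.*

(b) *If $s<t$ and $Q(M_s)>0$, then $Q(M_s\cap M_t)>0$.*

(c) *Let $g,h$ be measurable maps into a standard Borel space. If $h(P)=g(X)$ a.s. on $M_t\cap\{\max X\le t\}$, then $h$ is a.s. constant on $M_t$.*

**Proof.** (a) Let $B'=B\cap(t,\infty)^n$. By splitting,

$$0=Q(X\in B',M_t)=E_Q[S_t^n;M_t]\,m^{Q^t}(B').$$

Hence $Q(X\in B,S_t=1)=Q(S_t=1)\,m^{Q^t}(B')=0$.

(b) We have $M_s\cap M_t=M_s\cap A_t$, which has probability $Q(M_s)Q(A_t\mid A_s)>0$.

(c) Let $\tilde Q$ have density proportional to $S_t=e^{-Y_t}$ with respect to $Q$. Under $\tilde Q$ the increments of $Y$ on $(-\infty,t]$ are independent and have moments of all orders. Let $\xi=dY$ be the Stieltjes measure on $(-\infty,t]$, and put $\mu_k=E_{\tilde Q}\,\xi^{\otimes k}$.

A nonnegative variable $Z$ satisfies $EZ^{i+j}\ge EZ^i\,EZ^j$. Apply this to the independent masses that $\xi$ gives to the cells of a finite partition into intervals. We get

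$$\mu_{2n}\ge\mu_n\otimes\mu_n$$

on products of cells, and hence on all Borel sets.

Since $S_t\xi\le U_t\le\xi$ on $A_t$, the hypothesis gives $g(x)=g(x')$ for $\mu_{2n}$-almost all $(x,x')$. Thus $g$ is $\mu_n$-a.e. constant. Finally, $\{\max X\le t\}$ has positive probability given any $P\in M_t$, so $h$ equals the same constant a.s. on $M_t$. ∎

**Definition 2.2.** A Borel set $B\subset\mathbb R^n$ is *invariant* if $1_B(X)=1_B(X')$ a.s., or equivalently if $P^n(B)\in\{0,1\}$ a.s. The prior is *irreducible* if every invariant set has $m$-measure 0 or 1. A mixture of priors $\Pi=\int Q\,\rho(dQ)$ is *identified* if there is a measurable map $\varphi$ such that $Q(\varphi(X)=Q)=1$ for $\rho$-almost every $Q$.

These notions refer to the fixed sample size $n$. The condition $m\otimes m\ll m_{2n}$ implies irreducibility. In an identified mixture the component is a function of $X$, so $\Pi_x$ is a version of the posterior for $\rho$-almost every component.

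The *Gibbs chain* $X^0,P_1,X^1,P_2,\dots$ starts with $X^0\sim m$, and draws $P_i$ from $\Pi_{X^{i-1}}$ and $X^i$ from $P_i^n$. Each triple $(X^{i-1},P_i,X^i)$ has the law of $(X,P,X')$. The following is a form of the ergodic decomposition.

**Lemma 2.4.** (a) *If $\Pi$ is irreducible and $m(B)m(B')>0$, then $\{X^0\in B,\ X^k\in B'\}$ has positive probability for some $k\ge1$.*

(b) *Every prior is an identified mixture of irreducible priors.*

**Proof.** Let $\Lambda g(X)=E[g(X')\mid X]$, and let $\mathscr I$ be the $\sigma$-field of the events $\{X\in B\}$ with $B$ invariant. Since $E(g(X)-g(X'))^2=2\langle g,g-\Lambda g\rangle$, the fixed points of $\Lambda$ in $L^2(m)$ are the functions for which $g(X)$ is $\mathscr I$-measurable. By the ergodic theorems, for bounded $g$ the Cesàro means of $\Lambda^kg(X)$ converge a.s. and in $L^2$ to $E[g(X)\mid\mathscr I]$. This proves (a).

For (b), let $\varphi(X)$ be the conditional law of $P$ given $\mathscr I$, and let $\rho$ be its distribution. Every event in $\mathscr I$ is a.s. equal to an event determined by $P$. So, given $\varphi(X)=Q$, the sequence $(P,X_1,X_2,\dots)$ follows the model with prior $Q$. The mixture is therefore identified, and the kernel $\Lambda$ is the transition kernel for almost every component.

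Moreover, $E[g(X)\mid\mathscr I]=\int g\,dm^{\varphi(X)}$. Let $g$ range over the indicators of a countable generating algebra. For almost every $Q$, the Cesàro means of all these functions converge $m^Q$-a.e. to constants. Hence the fixed points of $\Lambda$ in $L^2(m^Q)$ are constant, and $Q$ is irreducible. ∎

## 3. The priors with neutral posterior distributions

**Definition 3.1.** A prior $\Pi\notin\mathscr N$ is *exceptional* if there are a real number $a$, a nonempty interval $J=(a,b)$ or $(a,b]$, possibly unbounded, a prior $Q\in\mathscr N$ and a constant $\gamma>0$ such that

(E1) $\Pi=\gamma Q$ outside the set $\{\delta_z:z\in J\}$, and

(E2) $\Pi$-a.s., $P(-\infty,a)=0$, and $P(J)>0$ only if $P=v\delta_a+(1-v)\delta_z$ for some $z\in J$ and $0\le v<1$.

**Example 3.1.** Let $P$ equal $\frac12(\delta_1+\delta_2)$, $\frac12(\delta_1+\delta_3)$ or $\delta_2$, each with probability $\frac13$. This prior does not split at 1. It is exceptional, with $a=1$, $J=(1,3]$, and $Q$ uniform on these three probabilities and $\delta_3$. It is irreducible for every $n$, so it is not an identified mixture of members of $\mathscr N$.

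**Theorem 3.1.** *Let $\Pi$ be any prior and let $n\ge1$. Then $\Pi_X\in\mathscr N$ a.s. if and only if $\Pi$ is an identified mixture of priors that are neutral to the right or exceptional.*

*If $\Pi$ is irreducible and $\Pi_X\in\mathscr N$ a.s., then either $\Pi\in\mathscr N$, or $\Pi$ is exceptional and gives positive probability to distributions with exactly two support points.*

**Proof.** For sufficiency it is enough to consider one component. Lemma 2.2 covers the members of $\mathscr N$, so let $\Pi$ be exceptional. On the event that no observation lies in $J$, (E1) shows that the laws of $(P,X)$ under $\Pi$ and $Q$ are proportional. There $\Pi_X=Q_X\in\mathscr N$ a.s. If some observation equals $z\in J$, then by (E2) the posterior is carried by the probabilities on $\{a,z\}$, and so is in $\mathscr N$.

By Lemma 2.4(b), necessity follows from the second assertion. Assume from now on that $\Pi$ is irreducible and $\Pi_X\in\mathscr N$ a.s.

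*Step 1. The sample determines $K_t$ on $M_t$.* Fix $t$. On $A_t\cap\{\max X\le t\}$, the conditional law of $W_t$ given $(X,U_t)$ is $K_t$, because $P^n$ agrees with $U_t^n$ on $(-\infty,t]^n$. (For Markov priors, compare Lemma 3.3 of Balan (2004).) Since $\Pi_X$ splits at $t$,

$$K_t=(\Pi_X)^t\quad\text{a.s. on }A_t\cap\{\max X\le t\}.\tag{3.1}$$

The same identity holds with $X'$ in place of $X$. Given $X=x$, the pair $(P,X')$ follows the model with prior $\Pi_x\in\mathscr N$.

Let $D_t=\{x:\Pi_x(M_t)>0\}$. Lemma 2.3(c), applied to $\Pi_x$, shows that for almost every $x\in D_t$ the function $K_t$ is $\Pi_x$-a.s. constant on $M_t$. Call this constant $\lambda_t(x)$. It is measurable in $x$, being the mean of $K_t$ under $\Pi_x(\cdot\mid M_t)$. It belongs to $\mathscr N$ by (3.1) and Lemma 2.1(b). For $x\notin D_t$ let $\lambda_t(x)$ be an extra symbol $\dagger$. Then

$$X\in D_t\ \text{ and }\ \lambda_t(X)=K_t\quad\text{a.s. on }M_t.\tag{3.2}$$

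We claim that

$$\lambda_t(X)=\lambda_t(X')\quad\text{a.s. on }A_t.\tag{3.3}$$

On $M_t$ this follows from (3.2). Lemma 2.3(a), with $Q=\Pi_x$ and $B=\{x':\lambda_t(x')\ne\lambda_t(x)\}$, extends it to $A_t\cap\{X\in D_t\}$. By symmetry it holds on $A_t\cap\{X'\in D_t\}$. Elsewhere both sides are $\dagger$.

Next, for $s<t$ and almost every $x\in D_s\cap D_t$,

$$\Pi_x(M_s\cap M_t)>0\quad\text{and}\quad\lambda_t(x)=\lambda_s(x)^t.\tag{3.4}$$

The first statement is Lemma 2.3(b). The event $M_s\cap M_t\cap\{\max X'\le s\}$ then has positive probability given $X=x$. On it, (3.1) gives $K_t=((\Pi_{X'})^s)^t=(K_s)^t$, which proves the second statement.

*Step 2. $K_t$ is constant on $M_t$.* The difficulty is that the Gibbs chain may leave $A_t$, where (3.3) says nothing. We move the cut to the left. Fix $s$ and $k$. We claim that, a.s. on $\{X^0\in D_s\}$, there is $r\in\mathbb Q\cup\{s\}$, $r\le s$, with

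$$\lambda_r(X^0)=\dots=\lambda_r(X^k)\ne\dagger.$$

If $P_i$ is a point mass, then $X^{i-1}=X^i$, so such steps can be ignored. If all the other $P_i$, $i\le k$, lie in $A_s$, take $r=s$ and use (3.3). Otherwise choose among them a $P_j$ whose support has the smallest supremum $\zeta$. Then $\zeta\le s$. Since $P_j$ is not a point mass, $P_j\in M_r$ for some rational $r<\zeta$. All the $P_i$ under consideration lie in $A_r$, so (3.3) gives the equalities, and (3.2) gives $X^j\in D_r$. This proves the claim.

By the claim and (3.4), $\lambda_s(X^0)=\lambda_s(X^k)$ a.s. on $\{X^0,X^k\in D_s\}$. Lemma 2.4(a) now shows that $\lambda_s$ is a.e. constant on $D_s$. Thus, whenever $\Pi(M_s)>0$, there is a nonrandom $\lambda_s\in\mathscr N$ with

$$K_s=\lambda_s\quad\text{a.s. on }M_s.\tag{3.5}$$

Suppose that $s<t$ and that $M_s$ and $M_t$ both have positive probability. Apply the claim with $k$ chosen so that $\{X^0\in D_s,X^k\in D_t\}$ has positive probability. We obtain $m(D_r\cap D_t)>0$ for some $r\le s$. By (3.4), $M_r\cap M_t$ has positive probability, and it is contained in $M_s\cap M_t$. Consequently

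$$\lambda_s(A_t)>0\quad\text{and}\quad\lambda_t=(\lambda_s)^t.\tag{3.6}$$

*Step 3. The event $\{S_t=1\}$.* Suppose now that $\Pi\notin\mathscr N$, and fix $t$ at which $\Pi$ does not split. By (3.5), both $\Pi(M_t)$ and $p=\Pi(S_t=1)$ are positive, and the law $\kappa'$ of $P$ given $S_t=1$ differs from $\kappa=\lambda_t$.

Let $C=(t,\infty)^n\setminus D_t$. If $X\in C$, then a.s. $S_t=1$, and so $X'\in C$ by (3.3). By symmetry $C$ is invariant. Since $m(D_t)>0$, irreducibility gives $m(C)=0$.

Write $\mathbf 0$ for the zero measure, and put $\nu=E[S_t^n;\,M_t,\,U_t\in\cdot\,]$. On $\{X\in(t,\infty)^n\}$ the law of $(U_t,W_t,X)$ is

$$\big[\nu(dU)\,\kappa(dW)+p\,\delta_{\mathbf 0}(dU)\,\kappa'(dW)\big]\,W^n(dx).$$

Because $m(C)=0$, the measure $m^{\kappa'}$ has a density $f$ with respect to $m^\kappa$. For $m^\kappa$-almost every $x$, the posterior law of $(U_t,W_t)$ is proportional to

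$$\nu\otimes\kappa_x+pf(x)\,\delta_{\mathbf 0}\otimes\kappa'_x,\tag{3.7}$$

where $\kappa_x$ and $\kappa_x'$ are the posteriors of $\kappa$ and $\kappa'$. This is a product measure and $\nu\{\mathbf 0\}=0$. So $\kappa'_x=\kappa_x$ when $f(x)>0$, and hence

$$\kappa'(dW)\,W^n(dx)=f(x)\,\kappa(dW)\,W^n(dx).$$

Integrating over $x$ gives $\kappa'=h\kappa$, where $h(W)=\int f\,dW^n$. It follows that $f(X)=h(P)$ a.s. under $\kappa$. Since $\kappa'\ne\kappa$, neither $h$ nor $f$ is a.s. constant.

On the other hand, $\kappa\in\mathscr N$. By Lemma 2.3(c) and (b), $h$ takes one and the same value $h_0$ on all the sets $M_s$ of positive $\kappa$-probability. (If there are none, put $h_0=1$.) By Lemma 2.3(a), with $B=\{f\ne h_0\}$,

$$h=h_0\quad\kappa\text{-a.s. on }A_s,\quad\text{whenever }\kappa(M_s)>0.\tag{3.8}$$

*Step 4. The form of $P$ to the left of $t$.* Let $s<t$. Under the posterior (3.7), the indicators of $\{P(-\infty,s]>0\}$ and $\{P(s,t]>0\}$ are independent, by splitting at $s$. Let $\nu_{ij}$ be the $\nu$-measure of the event that they equal $i$ and $j$. Since $\nu_{00}=0$, independence means that

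$$pf(x)\,\nu_{11}=\nu_{10}\,\nu_{01}\quad\text{for $m^\kappa$-almost every }x.$$

As $f$ is not constant, $\nu_{11}=\nu_{10}\nu_{01}=0$. So, for each $s<t$, either $U_t$ is $\nu$-a.s. carried by $(-\infty,s]$, or it is $\nu$-a.s. carried by $(s,t]$. Hence there is a point $a\le t$ such that $U_t$ is a positive multiple of $\delta_a$ a.s. on $M_t$. In particular $\Pi(M_a)>0$.

Let $s<t$ with $\Pi(M_s)>0$. On $M_s$, the conditional probability of $A_t$ given $U_s$ is the positive constant $\lambda_s(A_t)$, by (3.5) and (3.6). Therefore $U_s$ is carried by $\{a\}$ a.s. on $M_s$. Let $s$ run through the rationals below $t$. We see that, a.s., a $P$ with $S_t=0$ is either a point mass or of the form $v\delta_a+(1-v)\delta_z$ with $a<z\le t$.

It follows that $(-\infty,a)^n$ is invariant. Its measure is less than 1, so it is null. We have shown that, a.s.,

$$P(-\infty,a)=0,\quad\text{and}\quad P(a,t]>0\ \text{ only if }\ P=v\delta_a+(1-v)\delta_z\ \text{ with }z\in(a,t].\tag{3.9}$$

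*Step 5. $\Pi$ is exceptional.* Define

$$J=\{z>a:\ \kappa(M_s)=0\text{ for all }s\le z\}.$$

This is an interval with left endpoint $a$, and it contains $(a,t]$. Let $b=\sup J$, with $b=a$ if $J$ is empty.

If a probability $W$ charges $J$ and is not a point mass, then $W\in M_s$ for some $s\in\mathbb Q\cup\{b\}$ that does not exceed some point of $J$. So, $\kappa$-a.s., $W(J)>0$ only if $W$ is a point mass. Together with (3.9) and $\kappa'\ll\kappa$, this gives (E2).

We next show that

$$h=h_0\quad\kappa\text{-a.s. on }\{W(J)=0\}.\tag{3.10}$$

If $b=\infty$, this event is null. If $b\in J$, or if $J$ is empty, there are $s_k\downarrow b$ with $\kappa(M_{s_k})>0$. The sets $A_{s_k}$ cover the event up to a null set, so (3.8) applies.

In the remaining case, $\kappa(M_b)>0$ while $\kappa(M_s)=0$ for $s<b$. Then $W\{b\}>0$ a.s. on $M_b$, so the sample $(b,\dots,b)$ has positive probability on $M_b$. Hence $h(\delta_b)=f(b,\dots,b)=h_0$. The event in (3.10) is a.s. contained in $A_b\cup\{\delta_b\}$, and (3.8) completes the proof of (3.10).

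Since $h$ is not constant, $\kappa$ must charge $N=\{\delta_z:z\in J\}$. Thus $J$ is nonempty. By (3.5), $P$ has exactly two support points with positive probability.

Finally, consider the finite measure

$$\Pi'=\Pi(\,\cdot\,;S_a<1)+\frac{ph_0}{\lambda_a(A_t)}\,\lambda_a .$$

By (3.5), (3.6) and (3.9), $\lambda_a=\lambda_a(A_t)\,\kappa$ outside $N$. By (3.9) and (3.10), $\Pi(\,\cdot\,;S_a=1)=p\kappa'=ph_0\kappa$ outside $N$. Hence $\Pi'=\Pi$ outside $N$.

Write $\Pi'=\gamma Q$ with $Q$ a prior. By (3.5), $Q$ is the law of $V\delta_a+(1-V)W$, where $V$ is independent of $W$, and $W$ has law $\lambda_a\in\mathscr N$. So $Q\in\mathscr N$, and (E1) holds. ∎

The second assertion of the theorem and Lemma 2.4(b) give the following.

**Corollary 3.1.** *Suppose that $\Pi$ gives probability zero to distributions with exactly two support points. Then $\Pi_X\in\mathscr N$ a.s. if and only if $\Pi$ is an identified mixture of members of $\mathscr N$. If in addition $\Pi$ is irreducible, then $\Pi_X\in\mathscr N$ a.s. if and only if $\Pi\in\mathscr N$.*

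**Corollary 3.2.** *Suppose that $P$ is a.s. discrete. If the posterior is a.s. in $\mathscr N$ for one sample size $n\ge1$, then it is so for all sample sizes $n\ge1$.*

**Proof.** By Lemma 2.2 it suffices to pass from size $n$ to size 1. On $\{X_1=\dots=X_n\}$, the law of $(P,X_1)$ is $\Pi(dP)P(dz)P\{z\}^{n-1}$, and $P\{X_1\}>0$ a.s. So, for $m_1$-almost every $z$, the posterior given $X_1=z$ has density proportional to $P\{z\}^{1-n}$ with respect to $\Pi_{(z,\dots,z)}\in\mathscr N$.

On $A_t$, the mass $P\{z\}$ is either $U_t\{z\}$ or $S_tW_t\{z\}$. The density thus factors into a function of $U_t$ and a function of $W_t$, and splitting at $t$ is preserved. ∎

**Example 3.2.** Let $n\ge2$, and let $\psi:\mathbb R^2\to\mathbb R$ be a Borel isomorphism. Let $q$ be a polynomial of degree less than $n$ with independent standard normal coefficients. Let $P$ be the image of Lebesgue measure on $[0,1]$ under $u\mapsto\psi(u,q(u))$.

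Then $n$ observations determine $P$, so the posterior is degenerate and lies in $\mathscr N$. After $n-1$ observations, the posterior is nondegenerate and is carried by atomless distributions. It is not in $\mathscr N$, because a continuous nondecreasing process with independent increments is nonrandom.

## 4. The distance of the posterior distribution from neutrality

Let $\|\cdot\|$ be the total variation norm, and put

$$d(\Pi)=\inf_{Q\in\mathscr N}\|\Pi-Q\|,\qquad\Delta_0=d(\Pi),\qquad\Delta_n=E\,d(\Pi_X).$$

The set $\mathscr N$ and the map $(x,Q)\mapsto\|\Pi_x-Q\|$ are Borel, so $d(\Pi_x)$ is universally measurable. By the Jankov–von Neumann theorem (Kechris (1995), Theorem 18.1), for each $\varepsilon>\Delta_n$ there is a measurable family $Q_x\in\mathscr N$ with $E\|\Pi_X-Q_X\|\le\varepsilon$.

Theorem 3.1 shows that $\Delta_n=0<\Delta_0$ is possible, so a bound on $\Delta_0$ requires an assumption. We use the following quantitative form of irreducibility:

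$$m_{2n+1}\ge c\;m_n\otimes m_n\otimes m_1\quad\text{for some }c\in(0,1].\tag{4.1}$$

It implies $m_{2n}\ge c\,m\otimes m$.

**Remark 4.1.** Condition (4.1) holds if $P$ has a density, with respect to a fixed probability, that lies between two positive constants.

It also holds if $P=\sum p_j\delta_{\xi_j}$, where infinitely many weights are positive and the $\xi_j$ are i.i.d. and independent of the weights. This includes the Dirichlet and Pitman–Yor processes. Indeed, each partition of $\{1,\dots,2n+1\}$ defines a law on $\mathbb R^{2n+1}$, by assigning an independent copy of $\xi_1$ to each block. Both $m_{2n+1}$ and $m_n\otimes m_n\otimes m_1$ are convex combinations of these finitely many laws, and in the first all coefficients are positive.

**Theorem 4.1.** (a) *For every prior, $\Delta_n\le2\Delta_0$.*

(b) *Under* (4.1), *$\Delta_0\le C_n\,c^{-1}\Delta_n^{1/2}$, where $C_n$ depends only on $n$.*

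(c) *For each $n$ there is a family of priors, indexed by $0<\eta\le\frac14$ and satisfying* (4.1) *with a common $c$, for which $\Delta_n\le4\eta^2$ and $\Delta_0/\eta$ is bounded away from zero. Thus the exponent in* (b) *is best possible.*

We prepare the proof with three lemmas. For finite measures $\mu,\tilde\mu$ and Markov kernels $K,\tilde K$, the triangle inequality gives

$$\int\|K-\tilde K\|\,d\mu\le2\,\|\mu\otimes K-\tilde\mu\otimes\tilde K\|.\tag{4.2}$$

In the first two lemmas we assume (4.1), and fix $\varepsilon$ and $Q_x$ as above. Let $H$ be either $(-\infty,t]$ or $(-\infty,t)$. Put $S=P(H^c)$, let $U$ be the restriction of $P$ to $H$, and let $W=P(\cdot\mid H^c)$ on $\{S>0\}$. Under a member of $\mathscr N$, $U$ and $W$ are independent given $S>0$. For $H=(-\infty,t)$ this follows from splitting at $s$ by letting $s\uparrow t$. Put

$$\mathscr L=H^n,\qquad\mathscr R=(H^c)^n,\qquad\alpha=m(\mathscr L)=E(1-S)^n,\qquad\beta=m(\mathscr R)=ES^n.$$

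On $\{S>0\}$, let $K(U)$ and $K(X,U)$ be the conditional laws of $W$ under $\Pi$, given $U$ and given $(X,U)$ respectively. Let $R_x$ be the law of $W$ under $Q_x(\cdot\mid S>0)$. If $Q_x(S>0)=0$, let $R_x$ be a fixed degenerate prior on the probabilities on $H^c$. For $H=(-\infty,t]$, Lemma 2.1(b) gives $R_x\in\mathscr N$.

Apply (4.2) to $m(dx)\Pi_x(dP)$ and $m(dx)Q_x(dP)$, restricted to $\{S>0\}$. This gives

$$E\big[\|K(X,U)-R_X\|;\,S>0\big]\le2\varepsilon.\tag{4.3}$$

As in (3.1), $K(X,U)=K(U)$ when $X\in\mathscr L$. Hence

$$E\big[\|K(U)-R_X\|;\,X\in\mathscr L,\,S>0\big]\le2\varepsilon.\tag{4.4}$$

The first lemma uses Doeblin's contraction argument.

**Lemma 4.1.** *Let $\beta>0$, and let $T$ be the law of $W$ given $X\in\mathscr R$. Then*

$$E\big[S^n\|K(U)-T\|\big]\le\frac{8\varepsilon}{c\beta}.$$

**Proof.** For $x\in\mathscr R$, let $T_x$ be the posterior law of $W$. It is the conditional mean of $K(X,U)$ given $X=x$. So (4.3) and Jensen's inequality give

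$$E\big[\|K(X,U)-T_X\|;\,X\in\mathscr R\big]\le4\varepsilon.$$

Let $\Sigma$ be the sampling kernel $W\mapsto W^n$, let $T_\bullet$ be the kernel $x\mapsto T_x$, and let $G=\Sigma T_\bullet$ be their composition. Then $TG=T$.

Given $U$, the event $\{X\in\mathscr R\}$ has probability $S^n$ and is independent of $W$. Given $U$ and this event, $X$ has law $K(U)\Sigma$, the mean of $K(X,U)$ is $K(U)$, and the mean of $T_X$ is $K(U)G$. Therefore

$$E\big[S^n\|K(U)-K(U)G\|\big]\le4\varepsilon.$$

For almost every $x\in\mathscr R$ and all Borel $B\subset\mathscr R$,

$$T_x\Sigma(B)\ge E[P^n(B)\mid X=x]\ge c\,m(B).$$

After changing $T_x$ on a null set, we may assume that $T_x\Sigma(B)\ge c\,m(B)$ for every $x\in\mathscr R$. Then $G^2=\Sigma(T_\bullet\Sigma)T_\bullet$ contracts the distance between probabilities by the factor $1-c\beta$. So, for any probability $K$,

$$\|K-T\|\le\|K-KG^2\|+\|KG^2-TG^2\|\le2\|K-KG\|+(1-c\beta)\|K-T\|.$$

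Take $K=K(U)$ and integrate. ∎

**Lemma 4.2.** *If $\alpha\beta>0$, there is $y\in\mathscr L$ such that*

$$E\big[\|K(U)-R_y\|;\,S>0\big]\le\frac{12\cdot2^n\,\varepsilon}{c^2\alpha\beta}.$$

**Proof.** By (4.4) and Lemma 4.1, $E[S^n\|R_X-T\|;X\in\mathscr L]\le10\varepsilon/(c\beta)$. Also $E[S^n\mid X]=\Pi(X'\in\mathscr R\mid X)\ge c\beta$. Hence

$$\int_{\mathscr L}\|R_y-T\|\,m(dy)\le\frac{10\varepsilon}{c^2\beta^2}.$$

Using (4.4) for both $X$ and $X'$ gives $E[\|R_X-R_{X'}\|;X,X'\in\mathscr L,S>0]\le4\varepsilon$. The event $\{X_{2n+1}\in H^c\}$ a.s. implies $S>0$, and $m_1(H^c)\ge\beta$. So by (4.1),

$$\int_{\mathscr L}\int_{\mathscr L}\|R_x-R_y\|\,m(dx)\,m(dy)\le\frac{4\varepsilon}{c\beta}.$$

Averaging over $y\in\mathscr L$, we find a $y$ with

$$\beta\|R_y-T\|+\int_{\mathscr L}\|R_x-R_y\|\,m(dx)\le\frac{14\varepsilon}{c^2\alpha\beta}.$$

Combining this with (4.4) and Lemma 4.1 gives

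$$E\big[\big((1-S)^n+S^n\big)\|K(U)-R_y\|;\,S>0\big]\le\frac{24\varepsilon}{c^2\alpha\beta}.$$

The result follows because $(1-S)^n+S^n\ge2^{1-n}$. ∎

From now on, $\lesssim$ and $O(\cdot)$ involve constants depending only on $n$. The next lemma, a tail bound of Hoffmann-Jørgensen type, allows us to remove the likelihood factor $S^n$.

**Lemma 4.3.** *Let $(Y_s)_{s<t}$ be nondecreasing and right continuous, with independent increments, $Y_{-\infty}=0$ and $S=e^{-Y_{t-}}>0$. Let $\Gamma$ be the event that no jump of $Y$ exceeds $\log2$. If $p=\Pr(S<\frac12)\le4^{-n}/2$, then*

$$E\big[S^{-n};\,\Gamma,\,S<\tfrac12\big]\lesssim p.$$

**Proof.** For $-\infty\le r<t$, let $q_k(r)$ be the probability that $Y_{t-}-Y_r>k\log4$ and no jump in $(r,t)$ exceeds $\log2$. Let $\tau=\inf\{s>r:Y_s-Y_r>\log2\}$, so that $\Pr(\tau<t)\le p$.

For $k\ge1$, the event defining $q_k(r)$ implies $\tau<t$ and $Y_\tau-Y_r\le\log4$. The strong Markov property gives $q_k(r)\le p\sup_sq_{k-1}(s)$, and so $q_k\le p^k$. The expectation is therefore at most

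$$4^np+\sum_{k\ge1}4^{n(k+1)}p^k\lesssim p.\qquad∎$$

**Proof of Theorem 4.1.** (a) Let $Q\in\mathscr N$. By Lemma 2.2 its posterior has a version that lies in $\mathscr N$ for every $x$. The laws of $(X,P)$ under $\Pi$ and $Q$ are at distance $\|\Pi-Q\|$. Now apply (4.2).

(b) Let $\varepsilon>\Delta_n$ and $\theta=\varepsilon^{1/2}/c$. We show that $\Delta_0\lesssim\theta$. Since $\Delta_0\le2$, we may assume that $\theta$ is below a small constant depending on $n$. Note that $\varepsilon\le\varepsilon/c\le\theta$. Let $t$ be a $\theta$-quantile of $\max X$, so that

$$E\big[P(-\infty,t)^n\big]\le\theta\le E\big[P(-\infty,t]^n\big].$$

*The part to the right of $t$.* Take $H=(-\infty,t]$, so that $\alpha\ge\theta$. We claim that some $R\in\mathscr N$, carried by the probabilities on $(t,\infty)$, satisfies

$$E\big[\|K_t-R\|;\,A_t\big]\lesssim\theta.\tag{4.5}$$

If $\beta\ge\theta$, then $\alpha\beta\ge2^{-n}\theta$, because $\max(\alpha,\beta)\ge2^{-n}$. Lemma 4.2 gives (4.5), since $\varepsilon/(c^2\theta)=\theta$.

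If $\beta<\theta$, Markov's inequality gives $\Pi(P\{t\}<\frac13)\le2\cdot3^n\theta$. Put $R=R_{(t,\dots,t)}$. Restricting (4.4) to $\{X=(t,\dots,t)\}$ gives $E[P\{t\}^n\|K_t-R\|;A_t]\le2\varepsilon$, and (4.5) again follows.

*The part to the left of $t$.* For the rest of (b) take $H=(-\infty,t)$. Then $\Pi(S<\frac12)\le2^n\theta$ and $\beta\gtrsim1$. Lemma 4.1 gives

$$E\big[S^n\|K(U)-T\|\big]\lesssim\theta,\qquad\text{and hence}\qquad E\big[\|K(U)-T\|;\,S>0\big]\lesssim\theta.\tag{4.6}$$

Let $\mu$ be the law of $U$, and let $\bar\mu=S^n\mu/\beta$. Given $X\in\mathscr R$, the pair $(U,X)$ has law $\bar\mu(dU)\,K(U)\Sigma(dx)$. By (4.6), this is within $O(\theta)$ of the product $\bar\mu\otimes T\Sigma$ of its marginals. Thus, on average over $x\in\mathscr R$, the posterior law of $U$ is within $O(\theta)$ of $\bar\mu$. The corresponding average of $\|\Pi_x-Q_x\|$ is at most $\varepsilon/\beta\lesssim\theta$.

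We can therefore choose $x$ so that the law of $U$ under $Q_x$ is within $O(\theta)$ of $\bar\mu$. Let $L$ be this law conditioned on $S>0$. Since $\bar\mu(S=0)=0$, we have $\|L-\bar\mu\|\lesssim\theta$, and so $L(S<\frac12)\lesssim\theta$. Under $L$, the process $Y_s=-\log S_s$, $s<t$, has independent increments, by Lemma 2.1.

Put $\mu'=\beta S^{-n}1_\Gamma L$. The set $\{S\ge\frac12\}$ is contained in $\Gamma$, and on it $\mu=\beta S^{-n}\bar\mu$. There $\mu'$ and $\mu$ differ by $O(\theta)$. On $\{S<\frac12\}$ both measures have mass $O(\theta)$, by Lemma 4.3 in the case of $\mu'$. So the normalization $\mu''$ of $\mu'$ satisfies

$$\|\mu''-\mu\|\lesssim\theta.\tag{4.7}$$

For any partition of $(-\infty,t)$ into intervals, $S^{-n}1_\Gamma$ is a product of functionals of the increments of $Y$ within the separate intervals. Hence $Y$ has independent increments under $\mu''$ too.

*Joining the parts.* Let $V=W\{t\}$, and let $\pi$ be the law of $W\{t\}$ under $T$. Where $S=0$, draw $V$ independently from $\pi$. Where $S_t=0$, draw $W_t$ independently from $R$. In all cases

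$$P=U+SV\delta_t+S(1-V)W_t.\tag{4.8}$$

By (4.6), the law of $(U,V)$ is within $O(\theta)$ of $\mu\otimes\pi$. The conditional law of $W_t$ given $(U,V)$ is $K_t$ on $A_t$ and $R$ elsewhere. By (4.5) and (4.7), the law of $(U,V,W_t)$ is within $O(\theta)$ of $\mu''\otimes\pi\otimes R$.

The image of this product under (4.8) satisfies Definition 2.1. Thus $\Delta_0\lesssim\theta$, and (b) follows on letting $\varepsilon\downarrow\Delta_n$.

(c) Let

$$P=V\delta_1+(1-V)\big(Z\delta_2+(1-Z)\delta_3\big),$$

where $V$ equals $1,\frac12,0$ with probabilities $1-2\eta,\eta,\eta$. When $V<1$, let $Z$ have the following conditional probabilities.

| | $Z=0$ | $Z=\frac12$ | $Z=1$ |
|---|---|---|---|
| $V=\frac12$ | $(1-\eta)/2$ | $\eta$ | $(1-\eta)/2$ |
| $V=0$ | $(1-\eta)/3$ | $\eta$ | $2(1-\eta)/3$ |

For $x\in\{1,2,3\}^k$, let $j(x)$ be the number of elements of $\{2,3\}$ that occur in $x$. The ratio $m_k\{x\}/\eta^{j(x)}$ lies between positive constants depending only on $k$. Since $j$ is subadditive under concatenation, (4.1) holds with $c$ independent of $\eta$.

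Consider the $2\times2$ matrix of the probabilities of the four distributions with $V\in\{\frac12,0\}$ and $Z\in\{0,1\}$. Under $\Pi$ its entries are at most $\eta$ and its determinant is $\eta^2(1-\eta)^2/6$. Under any $Q\in\mathscr N$ the determinant vanishes, by splitting at 1. With $e=\|\Pi-Q\|$, this gives

$$\eta^2(1-\eta)^2/6\le4\eta e+2e^2.$$

So $\Delta_0/\eta$ is bounded away from zero.

Let $B=\{V<1,Z=\frac12\}$. Whenever $\Pi_x(B)<1$, the law $\Pi_x(\cdot\mid B^c)$ is in $\mathscr N$. Indeed, if $x$ contains a 2 or a 3, this law is carried by the probabilities on two given points. If $x=(1,\dots,1)$, then $U_1$ is constant on $A_1$, so the law splits at every $t$. Hence $d(\Pi_x)\le2\Pi_x(B)$ for every possible $x$, and $\Delta_n\le2\Pi(B)=4\eta^2$. ∎

Finally, we turn to the censored data of Ferguson and Phadia (1979). Fix $\tau_1,\dots,\tau_n\in(-\infty,\infty]$. Let $X^*$ record $\min(X_i,\tau_i)$ and $1\{X_i\le\tau_i\}$ for $i\le n$, and put $\Delta_n^*=E\,d(\Pi_{X^*})$.

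**Corollary 4.1.** *For every prior, $\frac12\Delta_n\le\Delta_n^*\le2\Delta_0$. In particular:*

(a) *Under* (4.1), *$\frac12\Delta_n^*\le\Delta_0\le C_n\,c^{-1}(2\Delta_n^*)^{1/2}$.*

(b) *If $\Pi$ is irreducible and gives probability zero to distributions with exactly two support points, then $\Pi_{X^*}\in\mathscr N$ a.s. if and only if $\Pi\in\mathscr N$.*

**Proof.** The bound $\Delta_n^*\le2\Delta_0$ follows from Lemma 2.2 and (4.2), as in Theorem 4.1(a).

For the other bound, condition on $X^*$. If nothing is censored, then $\Pi_X=\Pi_{X^*}$. Otherwise let $\tau$ be the largest time at which censoring occurred, so that $\Pi_{X^*}(A_\tau)=1$.

If $Q\in\mathscr N$ and $Q(A_\tau)>0$, replacing $Q$ by $Q(\cdot\mid A_\tau)\in\mathscr N$ does not increase its distance from $\Pi_{X^*}$. If $Q(A_\tau)=0$, that distance is maximal. So $d(\Pi_{X^*})$ may be computed using only those $Q$ with $Q(A_\tau)=1$.

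Given $P$ and $X^*$, the censored observations are independent draws from the $W_{\tau_i}$. Lemma 2.2 and (4.2) therefore give $E[d(\Pi_X)\mid X^*]\le2d(\Pi_{X^*})$, and so $\Delta_n\le2\Delta_n^*$.

Part (a) now follows from Theorem 4.1(b). Part (b) follows from Corollary 3.1, since $\mathscr N$ is closed in total variation. ∎
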